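# The Exact Throughput of Pileup Recovery from Sampled Signals with Random Pulse Shapes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A digital spectrometer must extract individual photons from a sampled sum of overlapping pulses. We determine which photons can be extracted, by any method, in the limit of small noise. Arrivals form a nonhomogeneous Poisson process. Each pulse lasts τ samples and depends analytically on d < τ continuously distributed parameters, subject to nondegeneracy conditions that we verify for truncated gamma pulses of random shape and scale (d = 4). Two finite queues, run forward and backward on the photon counts, assign a load to each sampling period. Photons with load below τ can be recovered with an error proportional to the noise level. If energies and shapes have an everywhere positive density, no other photon can be reported reliably. This gives a closed formula for the optimal throughput. As τ grows, the recovered fraction tends exponentially to one below 1/d photons per sample and to zero above, with an explicit transition profile. For a known gamma shape of integer order, the continuous-time nonnegative LASSO recovers the same photons as the noise and the penalty vanish.**

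***Index Terms*—Nuclear spectroscopy, pileup, dead time, identifiability, nonnegative LASSO, queues.**

## I. INTRODUCTION

The basic performance curve of a photon counter is its throughput, the rate of correctly measured photons as a function of the incoming rate. For classical processors, which discard overlapping pulses, it is given by the dead-time laws [1]. Modern processors sample the signal and try to separate the pulses. Their fundamental limit is the number of photons that the samples determine.

Sepulcre, Trigano and Ritov proposed to separate pulses by nonnegative sparse regression [2], and extended the method to nonhomogeneous sources in [3]. An essential feature of their model is that the pulse shape varies from one photon to the next. Their guarantees locate arrivals to within several sampling periods. Their error bound involves the number of separately detected pulses, which they point out is difficult to bound from below. Their benchmark is an oracle that sees at most one photon per sampling period.

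Related theory mostly concerns a known shape and the recovery of an entire signal. Sampling at a finite rate of innovation [4] handles infinite streams when the number of pulses in every window is bounded [5]. Convex deconvolution has been analyzed under separation or Rayleigh regularity conditions [6], [7]. For Chebyshev systems, 2k+1 samples determine k positive spikes without separation [8]–[10]. With pulses of finite duration, however, a long Poisson record contains bursts that no method can resolve. One must then find how far the damage from each burst spreads.

This paper answers that question photon by photon. It gives the optimal small-noise throughput at every finite pulse length, with a converse that applies to all algorithms. To our knowledge, no such law was available even for a known shape.

The proofs borrow several ideas. Our three types of photons correspond to the Dulmage–Mendelsohn decomposition [11], and the greedy matching is Glover's [12]. The queue is Moran's finite dam [13]. Deducing identifiability from tangent spaces and Hessians comes from the theory of secant varieties [14], [15]. Here it is adapted to a nonalgebraic model in which only some components are identifiable. The convex result uses nonnegative certificates as in [8]–[10] and in spline moment theory [16].

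Section II describes the model, Section III states the results, and Section IV applies them. The main proofs are in the Appendix.

## II. OVERVIEW OF THE PROBLEM

### A. Model Description

The sampling period is the unit of time. Following [3], we observe

$$y_i=\sum_{k=1}^{M}E_k\Phi_{\theta_k}(i-T_k)+\varepsilon_i,\qquad 1\le i\le L\triangleq n+\tau-1. \tag{1}$$

The $T_k$ form a Poisson process on $(0,n)$ with intensity $\lambda(t)\le\lambda_{\max}$. The marks $(E_k,\theta_k)$ are iid with a density $g$ on $(0,\infty)\times\Theta$. The set $\Theta\subset\mathbb R^{d-2}$ is open and connected, and is a single point if $d=2$. The $\varepsilon_i$ are iid $\mathcal N(0,\sigma^2)$. Arrivals, marks and noise are independent. Each photon thus has $d$ unknown parameters. The pulse length is an integer $\tau\ge d+1$.

*Cell* $j$ is the interval $(j-1,j)$, and $N_j$ is its number of photons. These photons contribute to the samples in the *window* $J_j=\{j,\dots,j+\tau-1\}$.

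A *configuration* $x$ is a finite list of photons, and $N=(N_1,\dots,N_n)$ is its *pattern*. The configurations with pattern $N$, listed cell by cell, form a connected open set $\Omega_N\subset\mathbb R^{dM}$. "Null" and "almost every" refer to Lebesgue measure on these sets. The noiseless signal is $F(x)\in\mathbb R^L$.

### B. Additional Notations and Assumptions

For $\xi=(u,\theta)\in(0,1)\times\Theta$, let $\varphi(\xi)=(\Phi_\theta(u+i))_{0\le i<\tau}$ and

$$U^\circ(\xi)=\operatorname{span}(\varphi,\partial_\theta\varphi),\qquad U(\xi)=\operatorname{span}(\varphi,\partial_\theta\varphi,\partial_u\varphi).$$

We assume the following throughout.

**(A1)** $\Phi_\theta$ is positive on $(0,\tau)$ and zero elsewhere, and $\varphi$ is real analytic.

**(A2)** Two photons whose contributions to (1) are equal and positive at $d+1$ samples are identical.

**(A3)** For each subspace $C\subset\mathbb R^\tau$ of dimension $d-1$, $d$ or $d+1$, there is a $\xi$ such that, respectively:

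- (a) $C\cap U^\circ(\xi)^\perp=\{0\}$;
- (b) $C\cap U(\xi)^\perp=\{0\}$;
- (c) $C\cap U(\xi)^\perp$ is a line $\mathbb Rc$, and the $(d-1)\times(d-1)$ matrix $\langle c,\partial_\xi^2\varphi(\xi)\rangle$ is invertible.

These conditions concern single pulses and place no restriction on overlaps.

**Proposition 1:** Assumptions (A1)–(A3) hold in the following cases.

1. The gamma family of [3]: $\Phi_\theta(t)=c_\theta t^\alpha e^{-\beta t}\mathbf 1(0<t<\tau)$, with $\theta=(\alpha,\beta)\in\Theta\subset(0,\infty)^2$ and $c_\theta>0$ analytic. Here $d=4$ and $\tau\ge5$.
2. One known pulse of this form with noninteger $\alpha$. Here $d=2$ and $\tau\ge3$.
3. One known pulse $e^{-\beta t}B(t)$, where $B$ is the B-spline with knots $0,1,\dots,\tau$. Here $d=2$ and $\tau\ge3$.

*Proof:* See Appendix B.

### C. The Load of a Cell

Starting from $Q_0=R_{n+1}=0$, define

$$Q_j=\big(\min(Q_{j-1}+dN_j,\tau)-1\big)_+,\qquad R_j=\big(\min(R_{j+1}+dN_j,\tau)-1\big)_+. \tag{2}$$

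In these queues each photon brings $d$ unknowns, each sample serves one, and the buffer holds $\tau$. The *load* of cell $j$ is

$$D_j\triangleq Q_{j-1}+dN_j+R_{j+1}. \tag{3}$$

A cell and its photons are called **free** if $D_j<\tau$, **critical** if $D_j=\tau$, and **overloaded** if $D_j>\tau$. The number of unknowns admitted by the forward queue is

$$m(N)\triangleq\sum_{j=1}^n\min(dN_j,\ \tau-Q_{j-1}).$$

## III. EXACT THROUGHPUT OF PILEUP RECOVERY

### A. Results on the Recovery of Individual Photons

We begin with noiseless samples. Neither the number of photons nor their cells are given.

**Theorem 1:**

(i) Almost every $x$ minimizes $m$ among all configurations with signal $F(x)$. All the minimizers have the same values $\min(D_j,\tau)$ and the same free photons.

(ii) For every Borel $f:\mathbb R^L\to\mathbb R$, the set of $x$ for which $f(F(x))$ is the arrival time of an overloaded photon is null.

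(iii) Fix a cell $j$ and a Borel set $Z\subset\mathbb R^L$. If $\{F(x)\in Z,\ D_j>\tau\}$ is null, then so is $\{F(x)\in Z,\ D_j=\tau\}$.

*Proof:* See Appendix C.

Part (i) is a reconstruction rule that uses neither $\lambda$ nor $g$. Part (ii) rules out the overloaded photons. Part (iii) says that any signal with a critical cell could also have come from an overloaded one.

The next result allows noise and is uniform in the length of the record.

**Theorem 2:** Fix the pulse family, $g$, $\lambda_{\max}$ and $\eta>0$.

(i) There are constants $\ell,C,\sigma_0$ and a decoder with the following property, for all $n$, $j$, $\lambda\le\lambda_{\max}$ and $\sigma\le\sigma_0$. The decoder reads the samples within distance $\ell$ of $j$. With probability at least $1-\eta$ it returns $\min(D_j,\tau)$ and, if cell $j$ is free, exactly its $N_j$ photons, with error at most $C\sigma$ in every parameter.

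(ii) Assume also $\lambda\ge\lambda_{\min}>0$. There is a $\delta>0$, independent of $n,j,\lambda$ and $\sigma\ge0$, with the following property. Consider any decoder that reads the whole record and either stays silent or announces a time. Call the announcement correct if a photon of cell $j$ arrived within $\delta$ of it. Then

$$\mathbb P(\text{correct announcement},\ D_j>\tau)\le\eta.$$

If moreover $g>0$ everywhere and incorrect announcements have probability at most $\delta$, then

$$\mathbb P(\text{announcement},\ D_j\ge\tau)\le\eta.$$

*Proof:* See Appendix D.

When $g>0$, the photons that can be reported reliably at small noise are therefore exactly the free ones. For other densities, such as the bounded energies of [3], only the critical photons are left undecided.

### B. The Throughput Law

For a constant rate $\lambda>0$, put $A(z)=e^{\lambda(z^d-1)}$. Writing $[z^k]$ for the $k$th Taylor coefficient at zero, define

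$$\boxed{\ \rho_\tau(\lambda)\triangleq\frac{[z^{\tau-d-1}]\ \dfrac{(1-z)A(z)}{(A(z)-z)^2}}{\Big([z^{\tau-1}]\ \dfrac1{A(z)-z}\Big)^2}\ } \tag{4}$$

Define $\rho_\tau^+(\lambda)$ in the same way with $[z^{\tau-d}]$ in the numerator. For $d\lambda\ne1$, let $\zeta$ be the positive root of $A(z)=z$ other than 1.

**Theorem 3:** Let $\lambda(t)=f(t/n)$, with $f$ positive and continuous on $[0,1]$. Then

$$\lim_{n\to\infty}\frac1n\,\mathbb E[\#\text{ free photons}]=\int_0^1f(v)\,\rho_\tau(f(v))\,dv. \tag{5}$$

The same formula with $\rho_\tau^+$ counts the free and critical photons together. As $\tau\to\infty$ with $d$ fixed, both $\rho=\rho_\tau$ and $\rho=\rho_\tau^+$ behave as follows.

(i) For fixed $\lambda<1/d$, we have $\zeta>1$ and $1-\rho\asymp\tau\zeta^{-\tau}$. For every $\tau\ge d+1$,

$$1-\rho\le(\tau-d+1)\,\zeta^{-(\tau-d-1)}. \tag{6}$$

(ii) For fixed $\lambda>1/d$, we have $\zeta<1$ and $\rho\asymp\tau\zeta^{\tau}$.

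(iii) If $\lambda=1/d+\kappa/(2\tau)$ with $\kappa$ fixed, then

$$\rho\longrightarrow\frac{1+(\kappa-1)e^\kappa}{(e^\kappa-1)^2},$$

where the limit is $1/2$ at $\kappa=0$.

Finally, $\sup_\lambda\lambda\rho_\tau(\lambda)\to1/d$.

*Proof:* See Appendix E.

### C. Optimality of the Nonnegative LASSO

Suppose now that all pulses have the known, untruncated shape

$$\Gamma(t)=t^{\tau-1}e^{-\beta t}\mathbf 1(t>0),\qquad\tau\ge3,\ \beta>0.$$

This is the response of the standard CR–(RC)$^{\tau-1}$ shaper [1]. As in [5], a digital filter gives it finite support:

$$\Phi(t)\triangleq\sum_{k=0}^\tau(-1)^k\binom\tau k e^{-\beta k}\,\Gamma(t-k)=(\tau-1)!\,e^{-\beta t}B(t). \tag{7}$$

On $\mathbb R^L$ this filter is invertible and has norm at most $2^\tau$. The preceding theorems thus apply with $d=2$. The filtered noise is correlated, but the proof of Theorem 2 uses only its independence from the photons and its variance $O(\sigma^2)$.

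Let $\mu=\sum_kE_k\delta_{T_k}$. The continuous-time nonnegative LASSO is any minimizer $\hat\mu$, over nonnegative measures $\nu$ on $[0,n]$, of

$$\frac12\sum_{i=1}^L\Big(y_i-\int\Gamma(i-t)\,\nu(dt)\Big)^2+r\,\nu([0,n]),\qquad r\ge0.$$

**Theorem 4:** In this setting the following hold.

(i) For every configuration with distinct arrival times, each nonnegative measure on $[0,n]$ with the same noiseless samples equals $\mu$ on every free cell.

(ii) For almost every configuration and each cell that is not free, some such measure differs from $\mu$ on that cell.

(iii) Assume $\mathbb E E_1<\infty$. Let $\chi$ be continuous with compact support in $(0,1)$, and put $\chi_j(t)=\chi(t-j+1)$. For every $\eta>0$,

$$\frac1n\sum_{j=1}^n\mathbb P\Big(D_j<\tau,\ \Big|\int\chi_j\,d(\hat\mu-\mu)\Big|>\eta\Big)\longrightarrow0\quad\text{as }\sigma,r\to0,$$

uniformly in $n$ and in $\lambda\le\lambda_{\max}$.

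*Proof:* See Appendix F.

Almost surely, then, the free cells are those on which the nonnegative solution is unique. For these pulses, convex relaxation loses none of the free photons.

## IV. APPLICATIONS

### A. Counting Rate Estimation

The load also provides an exact live-time correction. Put

$$X_j=N_j\mathbf 1(D_j<\tau),\qquad Y_j=\mathbf 1(D_j<\tau-d).$$

By Theorem 1, both are almost surely determined by the noiseless samples.

**Corollary 1:** For every intensity,

$$\mathbb EX_j=\mathbb EY_j\int_{j-1}^j\lambda(t)\,dt. \tag{8}$$

Let $\sigma=0$ and $\lambda(t)=f(t/n)$ with $f$ Lipschitz, and fix $v\in(0,1)$. If $h\to\infty$ and $h/n\to0$, then

$$\frac{\sum_{|j-vn|\le h}X_j}{\sum_{|j-vn|\le h}Y_j}=f(v)+O_{\mathbb P}\big(h^{-1/2}+h/n\big).$$

*Proof:* The three terms in (3) are independent. The Poisson identity $\mathbb E[N\psi(N)]=\mathbb EN\cdot\mathbb E\psi(N+1)$ gives (8). If the $2\tau-1$ cells centered at $j$ are empty, then $D_j=0$, so $\mathbb EY_j\ge e^{-(2\tau-1)\lambda_{\max}}$.

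The variables $X_j,Y_j$ are bounded. By (14) below, they agree with functions of nearby cells outside an event of geometrically small probability. Their covariances therefore decay geometrically, and both sums have variance $O(h)$. By (8), the ratio of their means is $f(v)+O(h/n)$. ∎

This estimator is consistent at every fixed level of activity. Counting occupied cells, as the oracle of [3] does, estimates $1-e^{-f(v)}$ instead.

### B. Examples

For $d=2$ and $\tau=3$, formula (4) reads

$$\rho_3(\lambda)=\frac{e^{-5\lambda}}{(1-\lambda e^{-2\lambda})^2}.$$

For random gamma shapes, take $d=4$, $\tau=40$ and $\lambda=0.1$. The fraction of photons sharing no sample with another photon is $e^{-\lambda(2\tau-1)}<4\cdot10^{-4}$, so pileup rejection discards almost everything. Yet $\zeta>1.49$, and (6) shows that the fraction of photons that are *not* free is below $4\cdot10^{-5}$.

### C. Discussion

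Pileup rejection has maximal throughput $1/(e(2\tau-1))$, which vanishes for long pulses. The optimal throughput instead tends to $1/d$. A long pulse lets a burst use the spare samples of the quiet periods around it.

These conclusions let $\sigma\to0$ at fixed $\tau$. We do not bound the dependence of $C$ and $\sigma_0$ on $\tau$, and long pulses may require very high precision. For random shapes, the decoder of Theorem 2 uses $g$ and is not claimed to be computationally efficient. The converse holds at every noise level.

## V. CONCLUSION

For nondegenerate analytic pulses with a positive mark density, the inequality $Q_{j-1}+dN_j+R_{j+1}<\tau$ characterizes the photons that can be recovered reliably at small noise. It yields the dead-time law (4), which nonnegative regression attains for known gamma pulses of integer order. Efficient decoding of random shapes and the optimal throughput at a fixed noise level remain open.

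## APPENDIX

### A. Additional Technical Lemmas

We use two published results.

**Sard–Federer theorem** [17, Theorem 3.4.3]. Let $m\ge1$. A $C^\infty$ map between open subsets of Euclidean spaces sends the points where its rank is less than $m$ to a set of zero $m$-dimensional Hausdorff measure $\mathcal H^m$.

**Total positivity of B-splines** [18]. Put $B_i(v)=B(i-v)$. Let $i_1<\dots<i_p$ be integers and let $v_1\le\dots\le v_p$, where only noninteger values are repeated and none occurs more than twice. Form the matrix whose row $a$ is $(B_{i_b}(v_a))_b$, or $(B'_{i_b}(v_a))_b$ if $v_a=v_{a-1}$. Its determinant is nonnegative. It is positive if and only if $v_a<i_a<v_a+\tau$ for all $a$.

Give each photon $d$ tokens. A *matching* assigns some tokens to distinct samples, each in the window of its photon.

**Lemma 1:** The largest matching has size $m(N)$. For each $j$,

$$m(N)=c_j+\min(D_j,\tau), \tag{9}$$

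where $c_j$ does not depend on $N_j$.

*Proof:* Put $a_0=b_0=0$ and

$$a_j=\min(a_{j-1}+dN_j,\ b_{j-1}+\tau),\qquad b_j=\min(b_{j-1}+1,\ a_j).$$

Then $a_j-b_j=Q_j$ and $a_n=m(N)$.

In any matching, count the matched tokens from cells $\le j$ and the used samples $\le j$. These two counts satisfy the same recursions with "$\le$", so they are at most $a_j$ and $b_j$. Now process the cells from left to right, giving each token the first unused sample in its window, if there is one. By induction, after cell $j$ this uses $b_j$ samples $\le j$ together with the samples $j+1,\dots,j+Q_j$. This proves the first claim.

Let $b'_{j+1}$ be the mirror image of $b_{j-1}$, and set $c_j=b_{j-1}+b'_{j+1}$. Counting tokens bounds every matching by $c_j+D_j$. Counting samples bounds it by $c_j+\tau$.

Run the greedy procedure from the left on the cells $<j$ and from the right on the cells $>j$. Together the two runs use $c_j$ samples outside $J_j$, the first $Q_{j-1}$ samples of $J_j$, and its last $R_{j+1}$ samples. Remove duplicate assignments and offer the remaining samples of $J_j$ to cell $j$. This attains (9). ∎

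Write $e_i$ for the coordinate vectors of $\mathbb R^L$, and put $\mathbb R^S=\operatorname{span}\{e_i:i\in S\}$ and $H_j=\mathbb R^{J_j}$. For photon $k$ in cell $j$, let $\xi_k=(j-T_k,\theta_k)$. Denote by $\varphi_k,U_k,U_k^\circ$ the corresponding objects placed in $H_j$. Then $F=\sum_kE_k\varphi_k$, and the image of $dF$ is $V=\sum_kU_k$. Put $V_{-k}=\sum_{l\ne k}U_l$.

**Lemma 2:** Fix a subspace $X\subset\mathbb R^L$ and let $q=\tau-\dim(X\cap H_j)$. For almost every photon $k$ in cell $j$,

$$\dim(X+U_k)=\dim X+\min(d,q),\qquad\dim(X+U_k^\circ)=\dim X+\min(d-1,q). \tag{10}$$

The rank of $dF$ never exceeds $m(N)$, even if energies are allowed to be arbitrary real numbers. For almost every $x\in\Omega_N$,

$$\dim V=m(N),\qquad\dim(V\cap H_j)=\min(D_j,\tau)\quad\text{for all }j. \tag{11}$$

*Proof:* Each condition in (A3) is the nonvanishing of an analytic function of $\xi$; in (c), express $c$ by cofactors. Each condition therefore holds for almost every $\xi$.

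Let $C$ be the orthogonal complement of $X\cap H_j$ in $H_j$, so that $\dim C=q$. The increments in (10) are the dimensions of the projections of $U_k$ and $U_k^\circ$ onto $C$. Apply (A3)(b) and (a) to a subspace of the required dimension that contains $C$ or is contained in it. This gives (10).

A nonzero term in a minor of $dF$ defines a matching, so the rank is at most $m(N)$. Conversely, (10) says that $\dim(X+U_k)=\min(\dim X+d,\ \dim(X+H_j))$. Induction on the number of photons and Fubini's theorem give, for almost every $x$ and all $S$,

$$\dim(V+\mathbb R^S)=\min_{\mathcal P}\big\{|S\cup J(\mathcal P)|+d(M-|\mathcal P|)\big\}.$$

Here $\mathcal P$ ranges over the sets of photons, and $J(\mathcal P)$ is the union of their windows. For $S=\emptyset$, each term on the right is at least the size of any matching. Thus $\dim V=m(N)$.

By (10), adding $\tau$ generic photons to cell $j$ turns $V$ into $V+H_j$. By (9), this increases the dimension by $\tau-\min(D_j,\tau)$, which completes (11). ∎

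Apply (11) with photon $k$ of cell $j$ removed. Almost everywhere,

$$q_k\triangleq\tau-\dim(V_{-k}\cap H_j)=(\tau+d-D_j)_+. \tag{12}$$

Call $x$ *regular* if the following hold.

- Its arrival times are distinct.
- Each of the finitely many spaces $\mathbb R^S+\sum_{k\in\mathcal P}U_k+\sum_{k\in\mathcal P'}U_k^\circ$ has its maximal dimension over $\Omega_N$.
- For each free photon $k$, some $c\in V^\perp$ makes $\langle c,\partial_\xi^2\varphi_k\rangle$ invertible.

Let $W$ be the union of the windows of all cells that are not free.

**Lemma 3:** The regular configurations form an open set of full measure. They satisfy (11) and the following.

(a) $W=\{i:e_i\in V\}$, and

$$V=\mathbb R^W\oplus\bigoplus_{k\text{ free}}U_k,\qquad\sum_{k\text{ not free}}U_k=\mathbb R^W, \tag{13}$$

with $\dim U_k=d$ for each free $k$.

(b) The window of a free photon has at least $d+1$ samples outside $W$.

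(c) For each overloaded photon $k$, the kernel of $dF$ contains a vector with nonzero $T_k$ component.

*Proof:* By analyticity, the first two conditions define an open set of full measure. On this set $V^\perp$ varies continuously, so the third condition is open.

Let $k$ be a free photon in cell $j$. The projection of $V_{-k}^\perp$ onto $H_j$ has dimension $q_k\ge d+1$ and does not depend on $\xi_k$. Apply (A3)(c) to a $(d+1)$-dimensional subspace of it, and lift the resulting vector to $V_{-k}^\perp$. The lift is orthogonal to $U_k$, and hence to $V$. The third condition thus holds almost everywhere.

The dimensions in the second condition are constant on the regular set. Any identity between them that holds almost everywhere, including (11) and (12), therefore holds at every regular point.

(a) By (11), $\mathbb R^W\subset V$. Photons that are not free have $U_k\subset\mathbb R^W$, so $V=\mathbb R^W+\sum_{k\text{ free}}U_k$.

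Let $W^*=\{i:e_i\in V\}\supset W$. For a free $k$ and any $i$, the space $X=V_{-k}+\mathbb Re_i$ has $q\ge q_k-1\ge d$. By (10), $\dim U_k=d$ and $U_k\cap X=\{0\}$. If $e_i=w+u$ with $w\in V_{-k}$ and $u\in U_k$, then $u\in X$, so $u=0$. Hence $\mathbb R^{W^*}\subset V_{-k}$ for every free $k$.

The sum $\mathbb R^{W^*}+\sum_{k\text{ free}}U_k=V$ is therefore direct. Comparing dimensions gives $W^*=W$ and (13).

(b) The space $V\cap H_j$ has dimension at most $\tau-1$ and contains $\mathbb R^{W\cap J_j}\oplus U_k$.

(c) Here $q_k\le d-1$, so (10) gives $V_{-k}+U_k^\circ\supset H_j$. The $T_k$ column of $dF$ is thus a combination of the other columns. ∎

Near a point where $dF$ has rank $m(N)$, the constant rank theorem makes $F$ a submersion onto an embedded analytic manifold. We call the germ of this manifold the *local image*. The key fact is that the local image determines the free photons.

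**Lemma 4:** Let $x,x'$ be regular, possibly with different patterns, with the same signal and the same local image $\mathcal M$. Then they have the same values $\min(D_j,\tau)$ and the same free photons.

*Proof:* The tangent space $V$ is common to both. By (11) and Lemma 3(a), so are the values $\min(D_j,\tau)$ and the set $W$.

*Step 1: the second fundamental form.* Let $a,b$ be parameter increments, with $\xi_k$ components $a_k,b_k$. For $c\in V^\perp$, the second fundamental form of $\mathcal M$ satisfies

$$\langle c,\mathrm{II}(dF\,a,dF\,b)\rangle=\langle c,d^2F(a,b)\rangle=\sum_{k\text{ free}}E_k\,a_k^\top\langle c,\partial_\xi^2\varphi_k\rangle\,b_k.$$

Indeed, the mixed derivatives in $E_k$ and $\xi_k$ lie in $V$, and all derivatives of the remaining photons lie in $\mathbb R^W$.

By regularity, this expression vanishes for all $b$ and $c$ exactly when $a_k=0$ for every free $k$. By (13), the null space of $\mathrm{II}$ is

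$$K(x)=\mathbb R^W\oplus\operatorname{span}\{\varphi_k:k\text{ free}\}.$$

Thus $K(x)$ depends only on $\mathcal M$ and the point $F(x)$.

*Step 2: separating the photons.* A local section of the submersion at $x'$ gives a smooth map $z\mapsto z'(z)$ near $x$, with $z'(x)=x'$ and $F(z'(z))=F(z)$. By Step 1, $K(z'(z))=K(z)$.

Fix a free photon $l$ of $x'$, and use primes for its pulse and tangent space. There are smooth functions $\gamma_k$ and $w$ with

$$\varphi'_l(z'(z))=\sum_{k\text{ free}}\gamma_k(z)\varphi_k(z)+w(z),\qquad w(z)\in\mathbb R^W.$$

Differentiate in $\xi_k$ at $x$. This shows that $U_k\subset U'_l+K(x)$ whenever $\gamma_k(x)\ne0$.

In $V/K(x)$, the images of the free $U_k$ are independent and each has dimension $d-1\ge1$. The image of $U'_l$ also has dimension $d-1$. Hence at most one $\gamma_k(x)$ is nonzero. Exactly one is, because $\varphi'_l\notin\mathbb R^W$.

It follows that $\varphi'_l=\gamma_k\varphi_k$ outside $W$, with $\gamma_k>0$. By Lemma 3(b) and (A2), photons $k$ and $l$ have the same time and shape. By symmetry, the times and shapes of all free photons agree. Their energies then agree by (13). ∎

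### B. Proof of Proposition 1

*Case 1.* Suppose two pulses agree and are positive at five samples. The logarithm of their ratio is

$$a+\alpha\log(t-T)-\alpha'\log(t-T')-(\beta-\beta')t.$$

Its derivative, multiplied by $(t-T)(t-T')$, is a polynomial of degree at most two with four zeros. It therefore vanishes identically. This gives $\beta=\beta'$, $\alpha=\alpha'$, $T=T'$, and then equal energies. So (A2) holds.

Condition (A3) is unchanged when $\varphi$ is multiplied by a positive analytic function of $\xi$. We may thus take $\varphi_i=t_i^\alpha e^{-\beta t_i}$ with $t_i=u+i$. By analyticity, a witness $\xi$ may be sought anywhere in $(0,1)\times(0,\infty)\times\mathbb R$.

The condition for $C$ at $\beta$ is equivalent to the condition for $\operatorname{diag}(e^{-\beta i})C$ at $\beta=0$. An echelon basis shows that this subspace converges to a coordinate subspace as $\beta\to\infty$. The conditions are open in $C$. It is therefore enough to check coordinate subspaces at $(u,\alpha,\beta)=(1/2,1,0)$.

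At that point, $U^\circ$ is spanned by the samples of $t,\ t\log t,\ t^2$. The space $U$ is obtained by adding the constant $1$. Both families are Chebyshev systems on $(0,\infty)$, and the second remains one after adding either $t^3$ or $\log t$. Indeed, in the variable $\log t$, each of these four families spans the solutions of a constant-coefficient differential equation with real characteristic roots, and Rolle's theorem bounds the number of zeros. This proves (a) and (b).

For (c), let $\omega$ be the nonzero five-point functional, unique up to scale, that annihilates $1,t,t\log t,t^2$. By the Chebyshev property, $\omega(t^3)\ne0$ and $\omega(\log t)\ne0$. In the order $(\beta,\alpha,u)$, the Hessian is

$$\begin{pmatrix}\omega(t^3)&-\omega(t^2\log t)&0\\-\omega(t^2\log t)&\omega(t\log^2t)&\omega(\log t)\\0&\omega(\log t)&0\end{pmatrix}.$$

Its determinant is $-\omega(t^3)\,\omega(\log t)^2\ne0$.

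*Cases 2 and 3.* The coordinates of $\varphi(u)$ are linearly independent. In case 2, the functions $(u+i)^\alpha$ have singularities at distinct points. In case 3, the pieces of $B$ form a basis of the polynomials of degree below $\tau$. The projection of $\varphi$ onto any $C$ thus has independent analytic coordinates, whose Wronskian is not identically zero. In dimensions 1, 2 and 3, this gives (A3)(a), (b) and (c).

Finally, pulses with distinct arrival times cannot be proportional at two samples where both are positive. This follows from strict log-concavity in case 2 and from total positivity in case 3, and it gives (A2). ∎

### C. Proof of Theorem 1

**(i)** The empty configuration is the only one with zero signal. Fix $N\ne0$ and put $m=m(N)$.

For every pattern $N'$ with $m(N')=m$, cover the points of rank $m$ by countably many constant-rank charts $O$ in which the fibers of $F$ are connected. Each $F(O)$ is an embedded analytic $m$-manifold. The following sets are $\mathcal H^m$-null.

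1. The images of the points of rank less than $m$, for any pattern. This is the Sard–Federer theorem.
2. The points of $F(O)\cap F(O')$ where the two germs differ. Near such a point, some analytic equation of $F(O')$ is not identically zero on $F(O)$, so the intersection is null there. Countably many such neighborhoods cover the set.
3. The points of $F(O)$ whose fiber in $O$ contains no regular configuration. This follows from Fubini's theorem.

Let $\mathcal G$ consist of the regular configurations whose signal avoids these sets, each pattern being treated with its own $m$. Fubini's theorem in the charts shows that $\mathcal G$ has full measure.

Let $x\in\mathcal G$, and let $F(x')=F(x)$ with $m(N')\le m$. By item 1, $dF$ has rank $m$ at $x'$. Hence $m(N')=m$, and $x'$ lies in a chart $O'$. By item 2, the local images agree. By item 3, the fiber of $O'$ through $x'$ contains a regular $x''$. Lemma 4 applies to $x$ and $x''$.

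By (13), at regular points every vector of $\ker dF$ has zero components along the free photons. By continuity, this holds throughout $O'$. The free photons are thus constant on the connected fiber, so $x'$ and $x''$ have the same ones.

Applying this argument in both directions also shows that *two elements of $\mathcal G$ with the same signal have the same local image*.

**(ii)** Let photon $k$ be overloaded. By Lemma 3(c), the map $(F,T_k)$ has rank $m(N)+1$ at regular points. Hence the signal, viewed in its local image, and $T_k$ can be completed to a local coordinate system. In these coordinates, $\{T_k=f(F)\}$ is null by Fubini's theorem.

**(iii)** Let $x$ be regular with $D_j\ge\tau$. Add a photon to cell $j$, and let its energy $E$ range over a neighborhood of zero. The new pattern $N'$ has $D_j'>\tau$, and $m(N')=m(N)$ by (9).

The extended map has rank at most $m(N)$, with equality at $(x,E=0)$. It is therefore locally a submersion onto the local image $\mathcal M$ of $x$. The new pulse lies in $H_j\subset V$, so the kernel of the differential contains a vector with nonzero $E$ component. Thus the signal in $\mathcal M$ and the energy $E$ can be completed to local coordinates.

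Suppose $F^{-1}(Z)$ is null in $\Omega_{N'}$. Restricting these coordinates to $E>0$ shows that $Z\cap\mathcal M$ is null near $F(x)$. Hence $F^{-1}(Z)$ is null near $x$ in $\Omega_N$. A countable cover finishes the proof. ∎

### D. Proof of Theorem 2

*Localization.* Pad the record with empty cells and zero samples. The noiseless sample $i$ vanishes exactly when the cells $i-\tau+1,\dots,i$ are empty.

Let $\mathcal E$ be the event that the noiseless signal vanishes at some $i_-\in[j-\ell,j-1]$ and at some $i_+\in[j+\tau,j+\ell]$. Choose these indices nearest to $j$. By considering disjoint groups of $\tau$ cells, we get

$$\mathbb P(\mathcal E^c)\le2\big(1-e^{-\tau\lambda_{\max}}\big)^{\lfloor\ell/\tau\rfloor}. \tag{14}$$

On $\mathcal E$, the *cluster* is the record formed by the cells $i_-+1,\dots,i_+-\tau$. Its signal is the original signal strictly between $i_-$ and $i_+$. It has the same $D_j$, because $\tau$ empty cells reset either queue.

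Fix $\ell$ so that (14) is at most $\eta/3$. Let $z$ be the configuration in the cells $j-\ell-\tau+1,\dots,j+\ell$. Let $F_\ell(z)$ be the noiseless signal within distance $\ell$ of $j$. The Poisson likelihood ratio shows that the law of $z$ is at most $C_0\mathbb P_{\max}$. Here $\mathbb P_{\max}$ is the law at constant rate $\lambda_{\max}$, and $C_0=e^{(2\ell+\tau)\lambda_{\max}}$.

**(i)** By inner regularity of $\mathbb P_{\max}$, there is a compact set $\mathcal K\subset\mathcal E$ of configurations $z$ whose clusters lie in $\mathcal G$, such that $\mathbb P(z\notin\mathcal K)\le2\eta/3$ for all admissible $n,j,\lambda$.

Let $\psi(z)$ consist of $\min(D_j,\tau)$ and, for a free cell, its photons ordered by time. We claim that there are $\delta_1,C_1>0$ with the following property. If $z,z'\in\mathcal K$ and $\|F_\ell(z)-F_\ell(z')\|\le\delta_1$, then $\psi(z)$ and $\psi(z')$ have the same truncated load and list length, and

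$$\|\psi(z)-\psi(z')\|\le C_1\|F_\ell(z)-F_\ell(z')\|.$$

Otherwise, take violating pairs with $\delta_1=1/p$ and $C_1=p$, and pass to limits $z,z'$ along a subsequence. The patterns are eventually constant. The limits have the same $F_\ell$, hence the same $i_\pm$ and the same cluster signal. By Appendix C, their clusters have the same local image $\mathcal M$. By Lemma 4, the truncated loads and list lengths agree.

Near either cluster, the free photons are constant on the fibers of $F$, so they are smooth functions of the signal in $\mathcal M$. By Lemma 4 at nearby regular points, the two functions coincide. A smooth function on an embedded manifold is locally Lipschitz, which contradicts the choice of the pairs. This proves the claim.

The decoder measurably selects a least-squares fit $\hat z\in\mathcal K$ to the local samples and returns $\psi(\hat z)$. If $z\in\mathcal K$, then $\|F_\ell(\hat z)-F_\ell(z)\|$ is at most twice the norm of the local noise. By Markov's inequality, that norm is at most $C_2\sigma$ with probability at least $1-\eta/3$. Take $\sigma_0=\delta_1/(2C_2)$ and $C=2C_1C_2$.

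**(ii)** Remove the padding, so that $z$ lives on actual cells. Only finitely many geometries arise, and we treat each one separately. The law of $z$ lies between $C_0^{-1}\mathbb P_{\min}$ and $C_0\mathbb P_{\max}$, where $\mathbb P_{\min}$ has constant rate $\lambda_{\min}$.

The noise and the photons outside $z$ are independent of $z$. Any decoder is therefore a randomized function of $s=F(z)$. At a cost of $\eta/3$ in the final bounds, we may replace $D_j$ by the load $D$ computed from $z$ alone.

Under $\mathbb P_{\max}$, let $\nu_s$ be the conditional mean, given $s$, of the counting measure of overloaded arrivals in cell $j$. This measure is almost surely atomless. Otherwise, selecting its leftmost heaviest atom would contradict Theorem 1(ii). By dominated convergence,

$$\mathbb P(\text{correct},\ D>\tau)\le C_0\,\mathbb E_{\max}\sup_t\nu_s([t-\delta,t+\delta])\triangleq\epsilon(\delta)\longrightarrow0$$

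as $\delta\to0$. This proves the first assertion.

Let $p(s)$ be the probability of an announcement given $s$. If incorrect announcements have probability at most $\delta$, then

$$\mathbb E_{\min}[p(s)\mathbf 1(D>\tau)]\le C_0(\delta+\epsilon(\delta)).$$

When $g>0$, both reference laws are equivalent to Lebesgue measure. By Theorem 1(iii), the measure $\mathbb P_{\max}(s\in\cdot,\ D\ge\tau)$ is absolutely continuous with respect to $\mathbb P_{\min}(s\in\cdot,\ D>\tau)$. Since $0\le p\le1$, it follows that $\mathbb E_{\max}[p(s)\mathbf 1(D\ge\tau)]\to0$ as $\delta\to0$, uniformly over these decoders. Multiplying by $C_0$ finishes the proof. ∎

### E. Proof of Theorem 3

*The formula.* At constant rate, the chain (2) reaches 0 after $\tau-1$ empty cells, so it has a unique stationary law. Let $Q$ and $R$ have this law, let $N$ be Poisson$(\lambda)$, and take all three independent.

Write $A(z)=\sum p_kz^k$ and $1/(A(z)-z)=\sum w_kz^k$. For $0\le k<\tau-1$, stationarity gives

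$$\mathbb P(Q\le k)=\sum_{l=0}^{k+1}p_l\,\mathbb P(Q\le k+1-l).$$

The $w_k$ satisfy the same recursion, and $p_0>0$. Hence $\mathbb P(Q\le k)=w_k/w_{\tau-1}$ for $k\le\tau-1$. By convolution, for such $k$,

$$\mathbb P(Q+R+dN\le k)=\frac1{w_{\tau-1}^2}\,[z^k]\frac{(1-z)A(z)}{(A(z)-z)^2}.$$

The choices $k=\tau-d-1$ and $k=\tau-d$ give $\rho_\tau$ and $\rho_\tau^+$.

If $j/n\to v\in(0,1)$, the counts in any fixed neighborhood of $j$ converge in law to iid Poisson$(f(v))$ variables. By (14), $\mathbb P(D_j<\tau-d)\to\rho_\tau(f(v))$. Identity (8) and dominated convergence give (5). The proof for $\rho_\tau^+$ is the same.

*The stationary weights.* Put $\pi_k=w_k-w_{k-1}$ with $w_{-1}=0$, and let

$$G(z)=\frac{1-A(z)}{1-z}=\sum_{k\ge0}\mathbb P(dN>k)z^k.$$

Then $\sum\pi_kz^k=1/(1-G(z))$, so every $\pi_k$ is positive. The function $G$ is entire with positive coefficients, $G(0)<1$ and $G(1)=d\lambda$. Thus $\zeta$ is the unique positive solution of $G=1$, where we set $\zeta=1$ if $d\lambda=1$.

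The only zero of $1-G(\zeta z)$ in the closed unit disc is the simple zero $z=1$. By continuity, the same holds in a slightly larger disc, locally uniformly in $\lambda$. Cauchy's formula gives, for some $a<1$ and locally uniformly in $\lambda$,

$$\pi_k\zeta^k=\frac1{\zeta G'(\zeta)}+O(a^k). \tag{15}$$

**(i)** The variable $Q$ is stochastically dominated by the maximum of a random walk with steps $dN-1$. Since $\mathbb E\zeta^{dN-1}=1$, the maximal inequality gives $\mathbb P(Q\ge k)\le\zeta^{-k}$. A union bound gives $\mathbb P(Q+R\ge k)\le(k_++1)\zeta^{-k}$ for every integer $k$. Take $k=\tau-d-dN$ and use $\mathbb E\zeta^{dN}=\zeta$ to obtain (6). Conversely, (15) gives

$$1-\rho\ge\mathbb P(Q+R=\tau-1)\asymp\tau\zeta^{-\tau}.$$

**(ii)** Here $w_{\tau-1}\asymp\zeta^{-\tau}$, and

$$e^{-\lambda}\,\mathbb P(Q+R=\tau-d-1)\le\rho\le\mathbb P(Q+R\le\tau-1).$$

By (15), both bounds are of order $\tau\zeta^\tau$.

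**(iii)** We have $G(1)=1+d\kappa/(2\tau)$ and $G'(1)=\mathbb E[dN(dN-1)]/2\to d/2$. Hence $\zeta=1-\kappa/\tau+o(1/\tau)$. By (15), $Q/\tau$ converges in law to the density proportional to $e^{\kappa v}$ on $[0,1]$. Therefore

$$\rho\longrightarrow\frac{\int_0^1ve^{\kappa v}\,dv}{\big(\int_0^1e^{\kappa v}\,dv\big)^2},$$

which is the stated expression.

Finally, (13) bounds the number of free photons by $L/d$, so $\lambda\rho_\tau(\lambda)\le1/d$. Part (i) shows that this bound is approached. ∎

### F. Proof of Theorem 4

We work with the filtered pulse (7).

**(i)** We may assume that some cell is free. Let $t_1<\dots<t_p$ be the free arrival times, and fix $i_0\notin W$.

At a regular configuration with the same pattern, Lemma 3(a) shows that the $2p$ Jacobian columns of the free photons remain independent after deleting the rows in $W\cup\{i_0\}$. A nonzero minor gives a matching of all their tokens that avoids $W\cup\{i_0\}$. The existence of such a matching depends only on the pattern.

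Let $t\notin\{t_1,\dots,t_p\}$ satisfy $\Phi(i_0-t)>0$. Let $I$ consist of $i_0$ and the $2p$ matched samples. The nodes $t,t_1,t_1,\dots,t_p,t_p$ are paired with the elements of $I$, and each pair $(v,i)$ satisfies $v<i<v+\tau$. Exchanging two crossed pairs preserves these inequalities, so they still hold when both lists are sorted.

Let $P(v)$ be the determinant with columns indexed increasingly by $i\in I$ and with rows

$$B_i(v),\ B_i(t_1),\ B_i'(t_1),\ \dots,\ B_i(t_p),\ B_i'(t_p).$$

Moving the first row to its sorted position is an even permutation. Total positivity gives $P\ge0$ and $P(t)>0$.

The function $P$ vanishes at each free arrival. It also vanishes at every other arrival, because $I\cap W=\emptyset$. Moreover, $e^{\beta v}P(v)$ is a linear combination of the functions $\Phi(i-v)$. Any nonnegative $\nu$ with the same samples therefore satisfies

$$\int e^{\beta v}P(v)\,\nu(dv)=\int e^{\beta v}P(v)\,\mu(dv)=0.$$

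Hence $t\notin\operatorname{supp}\nu$.

Thus $\nu$ is supported on $t_1,\dots,t_p$ and on points whose sampled pulses lie in $\mathbb R^W$. No point of the second kind lies in a free cell, since $H_j\not\subset\mathbb R^W$ for such a cell. The samples outside $W$ give

$$\sum_{k=1}^p(\nu-\mu)(\{t_k\})\,\Phi(i-t_k)=0,\qquad i\notin W.$$

Choose one matched sample for each free photon. Total positivity with simple nodes shows that this system has full column rank. The masses therefore agree.

**(ii)** Use the local coordinates constructed in the proof of Theorem 1(iii), with the added photon at a new arrival time. They give a configuration with the same signal and $N_j+1$ distinct arrivals of positive energy in cell $j$.

**(iii)** Take $\ell$ and $\mathcal K$ as in Appendix D, with $\mathbb P(z\notin\mathcal K)$ as small as desired. We claim that there is a $\delta>0$ with the following property. If $z\in\mathcal K$ has $D_j<\tau$, and a nonnegative measure $\nu$ has local filtered samples within $\delta$ of $F_\ell(z)$, then $|\int\chi_j\,d(\nu-\mu)|\le\eta$.

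Otherwise, take violating pairs $(z_a,\nu_a)$ with residuals tending to zero and $z_a\to z\in\mathcal K$. The indices $i_\pm$ are eventually constant. Restrict $\nu_a$ to $[i_--\tau+1,\ i_+-1]$. Among the samples $i_-,\dots,i_+$, this can only lower the two end samples, whose target value is zero.

On that interval, $\sum_{i=i_-}^{i_+}\Phi(i-t)$ is bounded below by a positive constant. The restricted measures thus have bounded mass, and a subsequence converges weakly. The limit has zero samples at $i_\pm$, so it is supported in $[i_-,\ i_+-\tau]$. It reproduces the signal of the cluster of $z$. By (i), it equals the true measure on cell $j$. This contradiction proves the claim.

Comparing the objective at $\hat\mu$ and at $\mu$ gives

$$\sum_{i=1}^L\Big(\int\Gamma(i-t)\,(\hat\mu-\mu)(dt)\Big)^2\le4\|\varepsilon\|^2+4r\,\mu([0,n]).$$

Let $\Delta_j$ be the norm of the filtered signal of $\hat\mu-\mu$ within distance $\ell$ of $j$. Since $L\le\tau n$,

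$$\frac1n\sum_{j=1}^n\mathbb E\Delta_j^2\le(2\ell+1)\,4^{\tau+1}\big(\tau\sigma^2+r\lambda_{\max}\mathbb EE_1\big).$$

By Markov's inequality, $n^{-1}\sum_j\mathbb P(\Delta_j>\delta)\to0$ uniformly in $n$ and $\lambda$. Together with the claim, this proves (iii). ∎
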